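\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\R}{\ensuremath{\mathbb{R}}}
\newcommand{\Z}{\ensuremath{\mathbb{Z}}}
\newcommand{\g}{\ensuremath{\mathfrak{g}}}
\newcommand{\s}{\ensuremath{\mathfrak{s}}}
\newcommand{\p}{\ensuremath{\mathfrak{p}}}
\newcommand{\ab}{\ensuremath{\mathfrak{a}}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\stab}{stab}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Imag}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
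\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}{{\bf Proof:} }{\mbox{ }\hfill$\square$\medskip}

\begin{document}
\title{Riccati cascades and multistability of observers on homogeneous spaces of compact Lie groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies observers posed on a homogeneous space of a compact
connected Lie group, consisting of a copy of the kinematics and a smooth
time-invariant innovation. We assume that for a plant at rest the observer
converges locally exponentially and from a dense set of initial values, and ask
how much of this survives when the velocity is measured incorrectly. Only two
things can happen. Either the observer is a cascade of Riccati equations on a
tower of real flag manifolds, and then, for arbitrary measurements, any solution
that attracts a tube of fixed radius attracts almost all initial values. Or, for
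every $N$, suitable periodic measurements, with a velocity error that need not
be small, produce $N$ exponentially stable periodic solutions. Observers of the
first kind exist exactly when the space carries such a tower. For $SO(3)$ acting
on the sphere, the chordal cost is the only invariant cost whose gradient gives
one. For attitude estimation modulo a finite rotation group, they exist exactly
for the cyclic and dihedral groups, and when there is an axis of order at least
five none of them is an invariant gradient design.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec:intro}

Much of the appeal of nonlinear observers for systems with symmetry is that
they forget their initial value. The standard example is the complementary
filter for attitude \cite{MHP}. Lageman, Trumpf and Mahony \cite{LTM} placed it
in a general theory. They projected an invariant system onto its homogeneous
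output space, designed an observer there from an internal model and the
gradient of an invariant Morse-Bott cost with a single local minimum, and proved
almost global convergence for every input. The input has to be known exactly.
Later work developed the roles of equivariance \cite{MHT} and of synchrony
\cite{vGM} in such designs. When the measured velocity is wrong, the estimate
cannot be expected to converge to the truth, but one would still like a stable
estimate to be determined by the measurements and not by the initial value.
Related questions have been studied for oscillators and for Riccati equations.
Sinusoidally coupled oscillators on circles and spheres move by M\"obius
transformations \cite{MMS,LMS}, and the attracting sets of matrix Riccati
equations and of flows on flag bundles are well understood \cite{Shayman,BSM}.
In the other direction, Lins Neto \cite{LinsNeto} showed that scalar equations
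of degree three can have any number of isolated periodic solutions, and
Markdahl \cite{Markdahl} found topological causes of multistability in networks
on manifolds. The work closest to ours is that of Glutsyuk and Rybnikov
\cite{GR} on the circle. They prove that, up to a finite covering, a
non-constant vector field and the rotations generate either the M\"obius
algebra or a dense algebra of vector fields. In the second case, for analytic
fields, they construct a periodic forcing with phase-lock areas at all rational
rotation numbers.

Here we determine how far the almost global convergence theorem of \cite{LTM}
extends to incorrect velocities when the group is compact. We allow any smooth
time-invariant innovation, not necessarily equivariant or a gradient, that
converges locally exponentially and from a dense set for a plant at rest. In
higher dimensions the alternative between a finite-dimensional and a dense
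algebra is no longer the relevant one. A Riccati equation whose coefficients
depend on the solution of another can generate an infinite-dimensional algebra
and still have at most one stable response. Our main result,
Theorem~\ref{thm:main}, says that such cascades are the only exceptions: every
other observer has arbitrarily many stable responses to suitable periodic
measurements. We deduce an exact criterion for an output space to admit an
observer without this defect (Theorem~\ref{thm:exist}). For $SO(3)$ acting on
the sphere, the observer obtained in \cite{LTM} turns out to be, up to its gain,
the only invariant gradient design that is a cascade. For attitude modulo
hexagonal symmetry all invariant gradient designs fail while a non-gradient
design succeeds, and modulo cubic symmetry every observer in our class fails.
The proofs use several known ideas, which are credited where they occur. The
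main new step is an interpolation argument that either copies a stable
equilibrium to any number of points or splits off a flag manifold.

Section~\ref{sec:setting} fixes the class of observers.
Section~\ref{sec:cascade} introduces Riccati cascades and proves that their
stable responses are almost global. Section~\ref{sec:structure} proves the
dichotomy. Section~\ref{sec:synthesis} constructs cascades
(Subsection~\ref{sec:tower}) and gives an obstruction to obtaining them from a
cost function (Subsection~\ref{sec:gradient}). Section~\ref{sec:example} treats
attitude estimation, and Section~\ref{sec:conclusions} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Observers with incorrect velocity measurements}\label{sec:setting}

This section recalls the setting of \cite{LTM} and defines the stable responses
that we count.

Throughout, $G$ is a compact connected Lie group with Lie algebra $\g$, and $h$
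is a smooth transitive right action of $G$ on a manifold $M$ of positive
dimension. Fix $y_0\in M$ and put $H=\stab(y_0)$. We use the associated left
action $gy=h(g^{-1},y)$ to write $M=G/H$. The system $\dot X=Xu$ with output
$y=h(X,y_0)$ projects to
\[
\dot y=u_M(y),\qquad u_M(y)=\left.\frac{d}{dt}\right|_{t=0}h(\exp(tu),y).
\]
Let $\g_M=\{u_M\;|\;u\in\g\}$. Vector fields and diffeomorphisms are smooth and
carry the $C^\infty$ topology. We write $e^{t\xi}$ for the flow of $\xi$ and
$\phi_*\xi$ for its push-forward by $\phi$. A \textbf{sink} of a vector field
is a zero at which the linearisation is Hurwitz.

We consider observers
\begin{equation}\label{eq:obs}
\dot{\hat y}=v(t)_M(\hat y)+\alpha(\hat y,y(t)),
\end{equation}
where $v$ is the measured velocity. The \textbf{innovation} $\alpha$ is smooth,
with $\alpha(\hat y,y)\in T_{\hat y}M$ and $\alpha(y,y)=0$. We write $\alpha_y$
for the vector field $\alpha(\cdot,y)$. The innovation is \textbf{equivariant}
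if $g_*\alpha_y=\alpha_{gy}$ for all $g$ and $y$. The \textbf{data} $(v,y)$ may
be any piecewise continuous function $[0,\infty)\to\g\times M$. Every smooth
curve in $M$ lifts to $G$, so smooth data can always be read as an exact output
together with an incorrect velocity.

\begin{definition}
An innovation is \textbf{nominally convergent} if $y_0$ is a sink of
$\alpha_{y_0}$ with a dense basin of attraction.
\end{definition}

If $\alpha$ is equivariant and $v=u$, the error $h(X^{-1},\hat y)$ follows the
flow of $\alpha_{y_0}$, whatever the input. In particular, the gradient
observers shown to converge almost globally in \cite{LTM} are nominally
convergent.

\begin{definition}
A solution $x(t)$, $t\geq0$, of a time-varying differential equation on $M$ is a
\textbf{lock} if there is an $\varepsilon>0$ such that every solution $x'$ with
$\dist(x'(t_0),x(t_0))<\varepsilon$ for some $t_0\geq0$ satisfies
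$\dist(x'(t),x(t))\to0$. Its \textbf{basin} is the set of initial values $x'(0)$
for which $\dist(x'(t),x(t))\to0$.
\end{definition}

Since $M$ is compact, the choice of Riemannian metric is immaterial. The basin
is open, because it consists of the initial values whose solutions come within
$\varepsilon$ of the lock at some time. For periodic data, a fixed point of the
period map whose multipliers lie in the open unit disc gives an exponentially
stable periodic solution. Such solutions are locks, and distinct ones have
disjoint basins.

\begin{example}\label{ex:sphere}
For $G=SO(3)$ and $M=S^2$, the chordal cost $\frac k2\|\hat y-y\|^2$, $k>0$,
used in \cite{LTM} gives
\begin{equation}\label{eq:chordal}
\alpha(\hat y,y)=k(y-\langle\hat y,y\rangle\hat y).
\end{equation}
These vector fields are conformal, as are the rotations; see for instance
\cite{LMS}. In a stereographic coordinate \eqref{eq:obs} is therefore a complex
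Riccati equation. Its period maps are M\"obius transformations and have at most
one attracting fixed point.
\end{example}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Riccati cascades on homogeneous spaces}\label{sec:cascade}

In this section we extend Example~\ref{ex:sphere} to a large class of observers
and to aperiodic data. We use \cite{Knapp} for the structure of semisimple
groups.

A (real) \textbf{flag manifold} $(F,\s)$ is a compact connected manifold $F$ of
positive dimension with a finite-dimensional semisimple Lie algebra $\s$ of
vector fields that spans every tangent space, and whose isotropy algebras
$\s_z=\{\eta\in\s\;|\;\eta(z)=0\}$ are parabolic and pairwise distinct. Thus
$F=S/P$, where $S$ is the adjoint group of $\s$ and $P$ is a parabolic subgroup.
The group $\Aut(F,\s)$ of diffeomorphisms preserving $\s$ embeds in $\Aut(\s)$,
so it contains $S$ with finite index. Examples are spheres with their M\"obius
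vector fields, and Grassmannians with the vector fields induced by linear maps.
In the usual charts the latter are the matrix Riccati equations, which explains
our terminology.

\begin{definition}
A \textbf{flag tower} on $M$ is a chain of closed subgroups
\[
G=K_0\supset K_1\supset\dots\supset K_r=H
\]
together with flag manifold structures $(F_i,\s_i)$ on $F_i=K_{i-1}/K_i$, such
that $K_{i-1}$ acts on $F_i$ by elements of $\Aut(F_i,\s_i)$.
\end{definition}

The infinitesimal generators of $K_{i-1}$ then lie in $\s_i$. Put $M_i=G/K_i$,
with base point $o_i$, so that $F_i$ is the fibre of $M_i\to M_{i-1}$ over
$o_{i-1}$. A local section $\sigma$ of $G\to M_{i-1}$ gives a local
trivialisation $(b,z)\mapsto\sigma(b)z$ of this bundle.

\begin{definition}
A vector field $\xi$ on $M$ is \textbf{adapted} to a flag tower if, for each
$i$, it projects to a vector field $\xi_i$ on $M_i$ which in these
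trivialisations has the form
\begin{equation}\label{eq:adapted}
\dot b=\xi_{i-1}(b),\qquad \dot z=A(b)(z),\qquad A(b)\in\s_i.
\end{equation}
An innovation is a \textbf{Riccati cascade} if there is one flag tower to which
all the fields $\alpha_y$ are adapted.
\end{definition}

A change of section acts on $z$ by a $K_{i-1}$-valued function of $b$ and so
preserves the form \eqref{eq:adapted}. For any field that projects to $M_i$ and
$M_{i-1}$, differentiating $\sigma(b)^{-1}\sigma(b(t))z(t)$ along a solution with
$b(0)=b$ shows that the fibre component is
\begin{equation}\label{eq:fibre}
A(b)=\left.\left(\sigma(b)^{-1}_*\xi-u_M\right)_i\right|_{F_i}
\end{equation}
for some $u\in\g$ that makes the right hand side tangent to $F_i$. The adapted
fields form a closed $G$-invariant vector space containing $\g_M$. Hence, for a
Riccati cascade, the right hand side of \eqref{eq:obs} is adapted at all times.

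The next lemma is a form of Furstenberg's quasi-projective limits
\cite{Furstenberg}.

\begin{lemma}\label{lem:limit}
Every sequence in $\Aut(F,\s)$ has a subsequence that converges pointwise to a
continuous map on a connected open set $C\subset F$ of full measure.
\end{lemma}

\begin{proof}
Since $S$ has finite index, we may pass to one coset and assume that the
sequence lies in $S$. Write its terms in Cartan form $k_na_nk_n'$, with $a_n$ in
the closed positive chamber, and assume $k_n\to k$ and $k_n'\to k'$. The open
Bruhat cell $C_0$ has full measure and is parametrised by the nilradical of the
opposite parabolic subalgebra. In these linear coordinates $a_n$ acts by
$\Ad(a_n)$, which is diagonal in a fixed basis with entries in $(0,1]$. Pass to a
subsequence along which the entries converge, and take $C=(k')^{-1}C_0$.
\end{proof}

\begin{theorem}\label{thm:positive}
Let $\xi^t$, $t\geq0$, be a piecewise continuous family of vector fields adapted
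to one flag tower. Then the basin of every lock of $\dot x=\xi^t(x)$ is open and
has full measure.
\end{theorem}

\begin{proof}
We use induction on $r$, the case $r=0$ of a point being trivial. Choose metrics
for which $\pi\colon M\to M_{r-1}$ is a Riemannian submersion. Then $\pi$ maps
each ball onto the ball of the same radius. Let $x(t)$ be a lock with constant
$\varepsilon$ and basin $W$. It follows that $\pi x(t)$ is a lock of the
projected equation, and by induction its basin $W'$ has full measure.

Fix $b\in W'$ and let $b(t)$ be the projected solution starting at $b$. For
large $t$ the fibre over $b(t)$ contains a point within $\varepsilon$ of $x(t)$.
Following this point back to time zero shows that $W$ meets $\pi^{-1}(b)$.

Choose $t_n\to\infty$ with $x(t_n)\to x_\infty$, so that
$b(t_n)\to\pi x_\infty$. Trivialise the bundle near $b$ and near $\pi x_\infty$.
By \eqref{eq:adapted}, the transition map from $\pi^{-1}(b)$ to
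$\pi^{-1}(b(t_n))$ is a product of solution operators of $\s_r$-valued equations
and changes of trivialisation. It therefore lies in $\Aut(F_r,\s_r)$. By
Lemma~\ref{lem:limit}, a subsequence of these transition maps converges to a
continuous map $\Psi\colon C\to M$, where $C\subset\pi^{-1}(b)$ is connected,
open and of full measure.

If $z\in W\cap C$, then $\Psi(z)=x_\infty$. Conversely, if $\Psi(z)=x_\infty$,
then the solution from $z$ is within $\varepsilon$ of the lock at some time
$t_n$, and $z\in W$. Thus $W\cap C=\Psi^{-1}(x_\infty)$ is closed in $C$. It is
also open, and it is non-empty because $C$ is dense in the fibre. Hence
$C\subset W$, and Fubini's theorem completes the proof.
\end{proof}

The theorem does not assert that a lock exists. On the circle, a large constant
velocity error makes every solution rotate and none is attracting.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
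\section{Structure of observers with boundedly many locks}\label{sec:structure}

In this section we prove a converse to Theorem~\ref{thm:positive}. We first
show that periodic data can imitate the flows of a whole Lie algebra of vector
fields. We then try to place many sinks in one field of this algebra, and show
that each failure produces one level of a flag tower.

\subsection{Vector fields generated by the data}

Call a vector space of vector fields on $M$ \textbf{saturated} if it is closed,
$G$-invariant, and invariant under push-forward by the flows of its own
elements. Such a space is a Lie algebra, as one sees from the identity
\begin{equation}\label{eq:push}
(e^{t\eta})_*\xi-\xi=-\int_0^t(e^{s\eta})_*[\eta,\xi]\,ds .
\end{equation}
The next lemma uses the Lie saturate technique of Jurdjevic and Kupka
\cite{JK}; fast inputs are used in the same way on the circle in \cite{GR}.

\begin{lemma}\label{lem:realise}
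Let $D=\g\times M$ or, if $\alpha$ is equivariant, let $D$ be either of
$\g\times\{y_0\}$ and $\{0\}\times M$. There is a saturated space $\cL_0$
containing all $\alpha_y$ such that, for each $\xi\in\cL_0$, the map $e^{\xi}$
is a $C^1$ limit of period maps of \eqref{eq:obs} for smooth periodic data with
values in $D$. The space $\cL=\cL_0+\g_M$ is also saturated.
\end{lemma}

\begin{proof}
Let $\Sigma$ be the closure, in the diffeomorphism group, of the semigroup of
transition maps for piecewise constant data with values in $D$. Put
\[
\cL_0=\{\xi\;|\;e^{t\xi}\in\Sigma\text{ for all }t\geq0\}.
\]
This is a closed cone, and it is convex by the product formula
$e^{\xi+\eta}=\lim(e^{\xi/n}e^{\eta/n})^n$. For the first two choices of $D$ it
contains $u_M=\lim_{\lambda\to\infty}\lambda^{-1}(\lambda u_M+\alpha_{y_0})$ for
every $u\in\g$. Hence $G$ acts by elements of $\Sigma$, and
$g\Sigma g^{-1}=\Sigma$. For the third choice this equality follows from
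equivariance. In all cases $\cL_0$ is $G$-invariant and contains every
$\alpha_y$.

We show that $-\xi\in\cL_0$ whenever $\xi\in\cL_0$. The Haar average
$\bar\xi=\int_Gg_*\xi\,dg$ belongs to $\cL_0$. Its flow commutes with $G$, so it
lies in the compact group $N_G(H)/H$ of equivariant diffeomorphisms of $M$. In a
compact group the inverse of an element is a limit of its positive powers.
Therefore $-\bar\xi\in\cL_0$. For a continuous function $\chi$ on $G$ and
$c\geq\max|\chi|$ we obtain
\[
-\int_G\chi(g)\,g_*\xi\,dg=\int_G(c-\chi(g))\,g_*\xi\,dg-c\bar\xi\in\cL_0 .
\]
Letting $\chi$ run through an approximate identity gives $-\xi\in\cL_0$.

Thus $\cL_0$ is a vector space. Conjugation by the flow of any of its elements
preserves $\Sigma$, so $\cL_0$ is saturated. Piecewise constant data, extended
periodically, can be smoothed within $D$ on intervals of arbitrarily small total
length while remaining uniformly bounded. The period maps then converge in
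$C^1$, which proves the approximation claim.

Finally, $\cL$ is closed and $G$-invariant, and $[\g_M,\cL_0]\subset\cL_0$. By
\eqref{eq:push} the flows of $\cL_0$ preserve $\cL$. The product formula shows
that the flows of $\cL$ do too.
\end{proof}

\subsection{Interpolation of sinks}

Let $\alpha$ be nominally convergent, put $\beta=\alpha_{y_0}$, and fix $\cL_0$
and $\cL$ as in Lemma~\ref{lem:realise}. In this subsection $K$ is a closed
subgroup with $H\subset K\subset G$ such that
\begin{equation}\label{eq:hyp}
\begin{gathered}
E=Ky_0\text{ is connected and of positive dimension,}\\
\text{and every field in }\cL\text{ projects to }G/K.
\end{gathered}
\end{equation}
For example, $K=G$ has these properties. Let $\cA$ be the Lie algebra of fields
in $\cL$ that are tangent to $E$. These are the fields whose projection vanishes
at the base point of $G/K$. Hence $\cA$ is closed, contains $\beta$, and
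satisfies
\begin{equation}\label{eq:split}
\cL=\g_M+\cA .
\end{equation}
Both $K$ and the flows of $\cA$ preserve $E$ and $\cA$.

Call a subspace of $\cA$ \textbf{large} if it is closed and of finite
codimension. For $p\in E$, let $j_p\xi$ denote the first order jet at $p$ of
$\xi$ as a vector field on $M$, including the derivatives transverse to $E$. The
next lemma finds an ideal whose jets at generic points are unaffected by
finitely many linear constraints.

\begin{lemma}\label{lem:ideal}
There is a large subspace $\cJ\subset\cA$, invariant under $K$ and under the
flows of $\cA$, such that for every large $\cB\subset\cJ$ one has
$j_p\cB=j_p\cJ$ for all $p$ in an open dense subset of $E$.
\end{lemma}

\begin{proof}
For large $\cB$ put $d(\cB)=\max_{p\in E}\dim j_p\cB$, and let $\Omega(\cB)$ be
the open subset of $E$ on which the maximum is attained.

We claim that $\Omega(\cB)$ is dense. By the Peter-Weyl theorem, the fields
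whose $G$-translates span a finite-dimensional space are dense in $\cL$, and
such fields are real analytic. Since $\cB$ is closed and of finite codimension
in $\cL$, it has a complement consisting of analytic fields. Projecting along
this complement shows that analytic fields are dense in $\cB$. Hence there are
$d(\cB)$ analytic fields in $\cB$ whose jets are independent at one point of
$E$. As $E$ is a connected analytic submanifold, they are independent on a dense
subset. This proves the claim.

Let $d$ be the least value of $d(\cB)$, and call a large $\cB$ \emph{extremal}
if $d(\cB)=d$. Large subspaces of extremal spaces are extremal. If $\cB$ and
$\cB'$ are extremal, then so is $\cB\cap\cB'$, and comparison of dimensions gives
\[
j_p\cB=j_p(\cB\cap\cB')=j_p\cB',\qquad p\in\Omega(\cB\cap\cB').
\]
Thus $\dim j_p(\cB+\cB')=d$ on a dense set, and $\cB+\cB'$ is extremal.
Consequently an extremal space $\cJ$ of least codimension contains all others.

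Push-forward by $K$ or by a flow of $\cA$ permutes the extremal spaces, so it
preserves $\cJ$. If $\cB\subset\cJ$ is large, then $j_p\cB=j_p\cJ$ on
$\Omega(\cB)$.
\end{proof}

In particular $\cJ$ is an ideal of $\cA$. Let $\Delta$ be the group generated by
its flows. This group preserves $E$ and is normalised by $K$ and by the flows of
$\cA$.

\begin{proposition}\label{prop:sinks}
If the orbit $\Delta y_0$ is dense in $E$, then for every $N$ the space $\cL_0$
contains a vector field with at least $N$ sinks.
\end{proposition}

\begin{proof}
The space $\cB_0=\cJ\cap\cL_0$ is large. Using Lemma~\ref{lem:ideal} and the
density of the orbit, choose recursively distinct points $p_i=\phi_i(y_0)$, with
$\phi_i\in\Delta$, and large spaces $\cB_i$ such that
\[
j_{p_i}\cB_{i-1}=j_{p_i}\cJ,\qquad
\cB_i=\{\eta\in\cB_{i-1}\;|\;j_{p_i}\eta=0\}.
\]
The jet at $p_i$ can be adjusted without changing those at
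$p_1,\dots,p_{i-1}$. Hence the evaluation map
$\cB_0\to\bigoplus_{i=1}^Nj_{p_i}\cJ$ is onto.

By \eqref{eq:push}, the flows of $\cJ$ act trivially on $\cA/\cJ$. Therefore
$(\phi_i)_*\beta-\beta\in\cJ$, and there is an $\eta\in\cB_0$ with
\[
j_{p_i}(\beta+\eta)=j_{p_i}\bigl((\phi_i)_*\beta\bigr),\qquad i=1,\dots,N .
\]
Since $(\phi_i)_*\beta$ has a sink at $p_i$, the field $\beta+\eta\in\cL_0$ has a
sink at every $p_i$.
\end{proof}

\subsection{Construction of the flag tower}

When the orbit is not dense we will obtain a finite-dimensional algebra on a
quotient of $E$. The following lemma identifies it. It is related to Nagano's
theorem that links transformation groups of compact symmetric spaces with flag
manifolds \cite{Nagano}; here the presence of a sink allows a direct proof.

\begin{lemma}\label{lem:flag}
Let $B$ be a compact connected manifold of positive dimension, and let $\s$ be a
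finite-dimensional Lie algebra of vector fields that spans every tangent space.
If some $\xi\in\s$ has exactly one sink, then $(B,\s)$ is a flag manifold.
\end{lemma}

\begin{proof}
Let $b$ be the sink and $Q$ the linearisation of $\xi$ at $b$. Since $B$ is
compact and connected, the flows of $\s$ generate a transitive connected Lie
group $S$.

Suppose that $\s$ has a non-zero abelian ideal $\ab$. Its flows define an action
of the vector group $\ab$ that is normalised by $S$. This action has a minimal
closed invariant set $Y$, and after translation by $S$ we may assume $b\in Y$.
The space $V=\{\eta(b)\;|\;\eta\in\ab\}$ is non-zero, since otherwise $\ab$
would vanish everywhere. By commutativity, $\theta(\eta(b))=e^\eta(b)$ defines a
map $\theta\colon V\to Y$. As a map into $B$ it is an immersion at $0$. The space
$V$ is $Q$-invariant, and
\[
e^{t\xi}(\theta(w))=\theta(e^{tQ}w).
\]
Choose $\rho>0$ with $\theta(w)\neq b$ whenever $\|w\|=\rho$.

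The limit points of $\theta(w)$ as $\|w\|\to\infty$ form a non-empty closed
$\ab$-invariant subset of $Y$, which must be all of $Y$. So there are $w_n$ with
$\|w_n\|\to\infty$ and $\theta(w_n)\to b$. As $Q$ is Hurwitz, for large $n$
there is a $t_n>0$ with $\|e^{t_nQ}w_n\|=\rho$. Lyapunov stability of $b$ gives
\[
\theta(e^{t_nQ}w_n)=e^{t_n\xi}(\theta(w_n))\to b .
\]
This contradicts the choice of $\rho$ and the compactness of the sphere
$\|w\|=\rho$. Hence $\s$ is semisimple.

The derivation $-\ad\xi$ preserves $\s_b$ and induces $Q$ on $\s/\s_b=T_bB$.
Therefore $\s_b$ contains the sum $\p$ of its generalised eigenspaces for
eigenvalues of non-negative real part. This is the sum of the non-negative
eigenspaces of the hyperbolic Jordan component of $-\ad\xi$, and so is a
parabolic subalgebra. It follows that $\s_b$ is parabolic.

A parabolic subalgebra is its own normaliser. Thus the stabiliser of $b$ is open
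in $N_S(\s_b)$, and $z\mapsto\s_z$ is an $S$-equivariant covering
$B\to S/N_S(\s_b)$. Every point in the fibre containing $b$ is a sink of $\xi$,
so the covering has one sheet.
\end{proof}

\begin{theorem}\label{thm:main}
Let $G$ be compact and connected, and let $\alpha$ be a nominally convergent
innovation on $M=G/H$. Exactly one of the following holds.
\begin{enumerate}
\item[(a)] The innovation is a Riccati cascade. For arbitrary data, every lock
of \eqref{eq:obs} has an open basin of full measure.
\item[(b)] For every $N$ there are smooth periodic data for which \eqref{eq:obs}
has at least $N$ exponentially stable solutions with the period of the data.
\end{enumerate}
If $\alpha$ is equivariant, the data in (b) can be chosen with $y\equiv y_0$,
and they can alternatively be chosen with $v\equiv0$.
\end{theorem}

\begin{proof}
The second sentence of (a) follows from the first by
Theorem~\ref{thm:positive}, and it excludes (b). Fix any set $D$ allowed in
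Lemma~\ref{lem:realise}. If $\xi\in\cL_0$ has $N$ sinks, then $e^\xi$ has $N$
hyperbolic attracting fixed points. These persist under $C^1$ perturbation, so
some smooth periodic data with values in $D$ give $N$ exponentially stable
periodic solutions. We may therefore assume that the number of sinks of fields
in $\cL_0$ is bounded. We construct a flag tower to which all of $\cL$ is
adapted.

Suppose that levels $K_0\supset\dots\supset K_{i-1}=K\supset H$ have been
constructed, that every field in $\cL$ satisfies the conditions for being
adapted at these levels, and that $E=Ky_0$ is connected. We start with $K=G$.
If $E$ is a point, then $K=H$ and we are done. Otherwise \eqref{eq:hyp} holds,
and by Proposition~\ref{prop:sinks} the closure $Z$ of $\Delta y_0$ is a proper
subset of $E$.

\emph{The next subgroup.} The action of $\Delta$ on $E$ has a minimal closed
invariant set. Its $K$-translates are minimal and cover $E$. Hence the closures
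of the $\Delta$-orbits partition $E$ and are permuted transitively by $K$. Put
\[
K_i=\{k\in K\;|\;kZ=Z\}.
\]
This is a closed subgroup containing $H$, and $Z=K_iy_0$. The orbit $\Delta y_0$
is path connected, so $Z$ is a compact connected submanifold. It is proper in
the connected manifold $E$, so $\dim Z<\dim E$. The space $F_i=K/K_i$ of orbit
closures is a compact connected manifold of positive dimension.

\emph{Projection.} The flows of $\cA$ normalise $\Delta$ and so permute the
orbit closures. Thus each field of $\cA$, restricted to $E$, projects to $F_i$.
Let $\s_i$ be the Lie algebra of these projections. It is $K$-invariant and
contains the generators of $K$. It is finite-dimensional because $\cJ$ projects
to zero.

By \eqref{eq:split}, the image of $\xi(z)$ in $T_{o_i}(G/K_i)$ is independent of
$z\in Z$ for every $\xi\in\cL$. Since $\cL$ is $G$-invariant, the same holds
along every translate of $Z$. So all of $\cL$ projects to $G/K_i$. Formula
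\eqref{eq:fibre} shows that the projections have the form \eqref{eq:adapted}
with $A(b)\in\s_i$.

\emph{The flag structure.} Restrictions and quotients of Hurwitz operators are
Hurwitz. Hence the image of $\beta$ in $\s_i$ has a sink at $o_i$, and the
projection of $\beta$ to $G/K$ has a sink at $o_{i-1}$. Suppose that the image in
$\s_i$ had a second sink $z$. The linearisation at $z$ of the projection of
$\beta$ to $G/K_i$ would be block triangular with Hurwitz diagonal blocks, so
$z$ would be a sink in $G/K_i$. The preimage of its basin would be a non-empty
open subset of $M$ disjoint from the basin of $y_0$, contrary to nominal
convergence. By Lemma~\ref{lem:flag}, $(F_i,\s_i)$ is a flag manifold.

This adds one level. The dimension of $E$ drops at each step, so the
construction terminates. As $\cL$ contains every $\alpha_y$, the innovation is a
Riccati cascade.
\end{proof}

\begin{remark}\label{rem:size}
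Let $\alpha$ be equivariant and of type (b). The choice $y\equiv y_0$ describes
a plant at rest with a periodic error in the velocity sensor. For a fixed gain we
do not claim that this error is small. However, if $v(t)$ gives $N$ locks for
$\alpha$, then $\kappa v(\kappa t)$ gives $N$ locks for $\kappa\alpha$,
$\kappa>0$. Any prescribed error amplitude therefore suffices at all
sufficiently low gains. The choice $v\equiv0$ describes a moving plant whose
velocity sensor reads zero. It shows that scheduling the gain on the measured
velocity does not remove the locks.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Observer synthesis}\label{sec:synthesis}

We now ask on which output spaces alternative (a) can be achieved, and whether
the gradient construction of \cite{LTM} is able to achieve it.

\subsection{Synthesis on a flag tower}\label{sec:tower}

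\begin{theorem}\label{thm:exist}
For $M=G/H$ with $G$ compact and connected, the following are equivalent.
\begin{enumerate}
\item[(i)] Some nominally convergent innovation has a bounded number of
exponentially stable periodic solutions, uniformly over smooth periodic data.
\item[(ii)] Some equivariant, nominally convergent innovation has the property
that, for arbitrary data, every lock attracts almost all initial values.
\item[(iii)] The space $M$ carries a flag tower.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by Theorem~\ref{thm:main}.
Assume (iii).

We first find an $H$-invariant $\zeta_i\in\s_i$ with a sink at $o_i$. Let $\p$
be the isotropy algebra at $o_i$. There is a grading $\s_i=\bigoplus_j\s^j$ with
$\p=\bigoplus_{j\geq0}\s^j$ whose associated decreasing filtration depends only
on $\p$, and there is an element of $\p$ whose adjoint action on $\s^j$ is
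multiplication by $j$ \cite[Sections 3.1, 3.2]{CS}. The group $H$ preserves $\p$
and hence the filtration. The $H$-average of this element therefore still acts
by $j$ on the $j$th quotient of the filtration. Its eigenvalues on $\s_i/\p$ are
negative, so its negative is the required $\zeta_i$.

Next we construct $H$-invariant adapted fields $\beta_i$ on $M_i$ with a sink at
$o_i$, starting from $\beta_0=0$. Take a $G$-invariant principal connection on
$G\to M_{i-1}$ and lift $\beta_{i-1}$ horizontally to the associated bundle
$M_i$. The lift is $H$-invariant, has the form \eqref{eq:adapted}, and vanishes
on $F_i$. Extend $\zeta_i$ to a vertical adapted field using one trivialisation
and a cut-off function on the base, and average the extension over $H$. The sum
$\beta_i$ of the two fields projects to $\beta_{i-1}$ and restricts to $\zeta_i$
on $F_i$. Its linearisation at $o_i$ is block triangular and Hurwitz.

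Since $\beta_r$ is $H$-invariant, $\alpha_{gy_0}=g_*\beta_r$ defines a smooth
equivariant innovation, and this is a Riccati cascade. By
Theorem~\ref{thm:positive} all its locks are almost global. This applies to the
constant solution $y_0$ for the data $(0,y_0)$, so $\alpha$ is nominally
convergent.
\end{proof}

For example, a tower exists whenever $H$ lies in a maximal torus $T$, and in
particular when $M=G$. Take $G\supset T\supset H$ and omit trivial steps. The
quotient $G/T$ is a complex flag manifold, and $T/H$ is a product of circles.

\begin{remark}
The observers on $G$ constructed in \cite{LTM} by horizontal lifting project to
\eqref{eq:obs}. Both alternatives of Theorem~\ref{thm:main} therefore hold for
them, with convergence understood modulo the unobservable subgroup $H$.
\end{remark}

\subsection{Limits of the gradient construction}\label{sec:gradient}

An \textbf{invariant gradient design} is an innovation $\alpha=-\grad_1f$, where
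$f\colon M\times M\to\R$ is smooth, $f(g\hat y,gy)=f(\hat y,y)$, and the gradient
in the first variable is taken in a $G$-invariant metric. Let $V_f$ be the span
of the functions $f(\cdot,y)$, $y\in M$, taken modulo constants. This is a
representation of $G$. The following argument is the one used by Kuiper to bound
the codimension of tight immersions \cite{Kuiper}.

\begin{proposition}\label{prop:gradient}
If a nominally convergent invariant gradient design is a Riccati cascade, then
$\dim V_f\leq n(n+3)/2$, where $n=\dim M$.
\end{proposition}

\begin{proof}
Otherwise some non-constant linear combination $\varphi$ of the functions
$f(\cdot,y)$ has vanishing first and second derivatives at $y_0$. After a change
of sign, $\varphi$ takes a value below $\varphi(y_0)$. For large $s$ the function
$f(\cdot,y_0)+s\varphi$ has a non-degenerate local minimum at $y_0$ and takes
smaller values on a non-empty open set. Its negative gradient is a linear
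combination of the $\alpha_y$, hence adapted, but has a sink whose basin misses
that open set. This contradicts Theorem~\ref{thm:positive}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Example: Attitude estimation}\label{sec:example}

In this section $G=SO(3)$. We first return to the measurement of one direction,
and then consider a sensor that determines attitude up to a finite symmetry.

\begin{corollary}\label{cor:sphere}
A nominally convergent invariant gradient design on $S^2$ satisfies alternative
(a) of Theorem~\ref{thm:main} if and only if its cost is
$\frac k2\|\hat y-y\|^2$ plus a constant, for some $k>0$.
\end{corollary}

\begin{proof}
The invariant metric is unique up to scale, and Example~\ref{ex:sphere} gives
sufficiency. Conversely, Proposition~\ref{prop:gradient} gives $\dim V_f\leq5$,
so $V_f$ is the space of spherical harmonics of degree one or that of degree
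two. In the second case $f(\cdot,y_0)$ is even and $-y_0$ is a second sink. In
the first case invariance gives $f(\hat y,y)=c-k\langle\hat y,y\rangle$, and
$k>0$ because $y_0$ is a sink.
\end{proof}

Thus adding even a small non-zero multiple of $\|\hat y-y\|^4$ to the chordal
cost removes every bound on the number of locks.

For the chordal innovation \eqref{eq:chordal}, a lock exists whenever the error
in the angular velocity has norm at most some $\delta<k$. To see this, work in
the frame in which $y\equiv y_0$, and choose $0<\vartheta<\vartheta'<\pi/2$ with
$k\sin\vartheta>\delta$. The caps of radii $\vartheta$ and $\vartheta'$ about
$y_0$ are forward invariant and geodesically convex. The symmetric part of the
covariant derivative of the vector field is $-k\langle\hat y,y_0\rangle I$, so
distances in the larger cap contract exponentially. The solution from $y_0$ is
therefore a lock. The open Bruhat cell of $S^2$ omits one point, so the proof of
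Theorem~\ref{thm:positive} shows that this lock attracts all initial values but
at most one.

Now let $\Gamma\subset SO(3)$ be finite and let $M=SO(3)/\Gamma$. This is the
output space when the orientation of a crystal or of a symmetric marker is
measured.

\begin{corollary}\label{cor:finite}
Consider nominally convergent innovations on $SO(3)/\Gamma$.
\begin{enumerate}
\item If $\Gamma$ is cyclic or dihedral, there is an equivariant one that
satisfies alternative (a) of Theorem~\ref{thm:main}.
\item If $\Gamma$ is cyclic or dihedral with an axis of order $m\geq5$, every
invariant gradient design satisfies alternative (b).
\item If $\Gamma$ is tetrahedral, octahedral or icosahedral, all of them satisfy
alternative (b).
\end{enumerate}
\end{corollary}

\begin{proof}
The chains $SO(3)\supset SO(2)\supset\Gamma$ and
$SO(3)\supset O(2)\supset\Gamma$ are flag towers in the cyclic and dihedral cases
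respectively. The first quotient is $S^2$ or $\R P^2$, and the second is a circle
on which the middle group acts by isometries. Theorem~\ref{thm:exist} gives the
first claim.

For the second, a gradient cascade would have $\dim V_f\leq9$. The pull-back of
$f(\cdot,y_0)$ to $SO(3)$ would then be a sum of matrix coefficients of
representations of spin at most four. Under right translation by rotations about
the $m$-fold axis it is a trigonometric polynomial of degree at most four with
period $2\pi/m$, and so it is constant. Thus $y_0$ is not a non-degenerate
minimum, a contradiction.

In the third case, $SO(3)$ is the only closed subgroup of positive dimension
containing $\Gamma$. A tower would have one level, making $M$ a flag manifold.
Every real flag manifold has a Morse function whose number of critical points of
each index is the corresponding Betti number over $\Z_2$ \cite{TK,DKV}. Its
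fundamental group is therefore generated by $\dim H_1(M;\Z_2)$ elements. Here
$\pi_1(M)$ is a binary polyhedral group with abelianisation $\Z_3$, $\Z_2$ or
$0$, so this dimension is at most one. But these groups are not cyclic. Hence
there is no tower, and Theorem~\ref{thm:main} applies.
\end{proof}

For $\Gamma$ cyclic of order $m$ with axis $e_3$, a cascade can be written down.
For $y=g\Gamma$ and $\hat y=\hat g\Gamma$ put
\[
a=ge_3,\qquad \hat a=\hat ge_3,\qquad
w=\tfrac12(e_1-ie_2)^\top\hat g^\top g\,(e_1+ie_2).
\]
The quantities $a$, $\hat a$ and $w^m$ do not depend on the representatives. For
gains $k_1,k_2>0$, the vector field
\begin{equation}\label{eq:explicit}
\dot{\hat g}=\bigl(k_1\,\hat a\times a-k_2\Imag(w^m)\,\hat a\bigr)_\times\,\hat g ,
\end{equation}
where $\omega_\times x=\omega\times x$, defines an equivariant innovation on $M$.
Its first term is the horizontal lift of \eqref{eq:chordal}. Rotating $\hat g$
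about $\hat a$ through an angle $\psi$ multiplies $w$ by $e^{i\psi}$, so the
second term is a M\"obius field in the fibre coordinate $m\psi$. On the fibre
$\hat a=a$ it reads $\dot\psi=-k_2\sin m\psi$, where $\psi=0$ corresponds to $y$.
Thus \eqref{eq:explicit} is a Riccati cascade with a sink at $\hat y=y$, and
Theorem~\ref{thm:positive} applies for all positive gains.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}\label{sec:conclusions}

On a homogeneous space of a compact connected Lie group, a nominally convergent
observer of the form \eqref{eq:obs} is either a Riccati cascade, all of whose
locks are almost global, or has arbitrarily many locks for suitable periodic
data. The first alternative is available exactly on the spaces with a flag
tower, and reaching it may require an innovation that is not an invariant
gradient. The results concern observers with state in the output space and their
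lifts to the group. They do not cover observers with further states, such as
bias or covariance estimates, and they do not quantify the velocity error needed
to produce a given number of locks at a given gain.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
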